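\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cl}{\operatorname{cl}}

\title{Bounded Envy without Waste:\\ Gross Substitutes versus Submodular Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An allocation of indivisible goods is \emph{non-wasteful} if no agent can gain from an item that is withheld or useless to its holder. We ask how much envy this weak efficiency requirement can force. First, we show that any $n\ge 2$ agents with monotone gross substitutes valuations admit a non-wasteful allocation that is envy-free up to $n-1$ items, however many items there are. This existence result covers groups with arbitrary weighted assignment valuations. Second, we show that no such bound holds for monotone submodular valuations. For every $k\ge1$ there are two agents with coverage valuations over $O(k)$ items such that no non-wasteful allocation is envy-free up to $k$ items. The linear dependence is optimal up to a constant. Thus, the recently discovered conflict between approximate envy-freeness and Pareto optimality for submodular valuations persists when one only excludes Pareto improvements that move a single item.
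\end{abstract}

\section{Introduction}
Suppose that a housing authority must divide thousands of flats among a handful of communities, each of which matches its flats to its own households. The authority can expect two complaints. One is that another community received a better share. The other is that a flat stands empty although a household elsewhere would gladly move in. Can both be avoided?

Each complaint is easy to address alone. For monotone valuations, some allocation is \emph{envy-free up to one item} (EF1) \cite{LMMS04,Bud11}, and any \emph{Pareto optimal} (PO) allocation is free of waste. The two goals are compatible for additive valuations \cite{CKM19} and, as Benabbou, Chakraborty, Igarashi and Zick \cite{BCIZ21} proved, for matroid rank valuations. The latter class covers our example when households merely approve or disapprove of flats.

For households with arbitrary weights, Benabbou et al.\ \cite[Appendix C]{BCIZ21} turned to the weaker goal of avoiding waste, which was introduced in \cite{BCEZ19}. They proposed a heuristic based on envy-induced transfers, whose output is EF1 and has no waste if it terminates. They also asked whether such transfers can deliver fairness and efficiency, perhaps approximately, for more general submodular valuations. It has since emerged that EF1 and PO are incompatible for submodular valuations \cite{MS26,CN26}. This leaves a basic question: can we keep envy small while at least wasting nothing?

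The difficulty is that removing waste creates envy. An item can be useless to agent $i$ next to her own bundle, yet valuable to her next to the bundle of agent $j$. If only $j$ can use it, then $j$ must receive it. Moreover, the new item may displace an old one, which must be passed on in turn. A single transfer can therefore set off a cascade through the whole allocation.

\subsection{Our Contributions}
We show that the answer separates \emph{gross substitutes} from general submodular valuations. Gross substitutes include additive, matroid rank and weighted assignment valuations. Below, $n$ is the number of agents, $m$ is the number of items, all valuations are monotone, and EF$k$ stands for envy-freeness up to $k$ items.

\begin{enumerate}[label=(\alph*)]
\item For any $n\ge2$ agents with gross substitutes valuations, a non-wasteful EF$(n-1)$ allocation exists (Theorem~\ref{thm:gs}).
\item For every $k\ge1$, there is an instance with two agents, coverage valuations and $270k+265$ items in which no non-wasteful allocation is EF$k$ (Theorem~\ref{thm:sub}).
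\end{enumerate}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Valuation class & Value of $k$ & Source\\
\midrule
additive & $1$ & \cite{CKM19}\\
matroid rank & $1$ & \cite{BCIZ21}\\
assignment, gross substitutes & at most $n-1$ & Theorem~\ref{thm:gs}\\
coverage, submodular & $\Theta(m)$, already for $n=2$ & Theorem~\ref{thm:sub}\\
\bottomrule
\end{tabular}
\caption{The least $k$ for which a non-wasteful EF$k$ allocation always exists.}
\end{table}

To our knowledge, result (a) is the first bound independent of $m$ for an arbitrary number of agents, even for assignment valuations. It suits the applications in \cite{BCEZ19,BCIZ21}, which have few groups and many items. Result (b) shows that no procedure, whether based on transfers or not, extends such a guarantee to all submodular valuations. Avoiding waste can force envy that survives the removal of a constant fraction of all items.

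Two limitations should be stated. The proof of (a) uses a fixed point and does not give a polynomial-time algorithm. Also, we do not determine whether $n-1$ can be replaced by $1$ when $n\ge3$.

\subsection{Related Work}
\subsubsection{Envy and Pareto Optimality}
Mackenzie and Suzuki \cite{MS26} and Chandramouleeswaran and Nimbhorkar \cite{CN26} found two-agent submodular instances with no EF1 and PO allocation. The result closest to (b) is from \cite{CN26}: EF$k$ and PO can be incompatible with $4k+2$ items. At the cost of a larger constant, we replace PO by non-wastefulness. This needs a different mechanism. Indeed, the conflict with PO arises even for strictly increasing valuations \cite{Teh26}, under which every complete allocation is non-wasteful.

On the positive side, EF1 and PO are compatible for weighted matroid rank valuations with common weights \cite{MS26}. For additive valuations under common category constraints, Igarashi and Meunier \cite{IM25} find a PO allocation in which any one agent can be made envy-free by reallocating at most $n(n-1)$ items.

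\subsubsection{Non-wasteful Allocations}
Benabbou, Chakraborty, Elkind and Zick \cite{BCEZ19} obtain non-wasteful EF1 allocations for assignment valuations with binary weights. For general weights, non-wastefulness is known to be compatible with \emph{marginal} EF1 \cite{BCEZ19,CKM19,YI25}. That notion allows an agent to value another bundle at about twice her own. Yokoyama and Igarashi \cite{YI25} study random instances, and Hosseini et al.\ \cite{HHIS22} study an online model.

\subsubsection{Techniques}
Searching over welfare weights goes back to Negishi \cite{Neg60}, and bounding envy through prices is standard \cite{Bud11,BKV18}. Perturbing the valuations so that ties have dimension at most $n-1$ is an idea of Igarashi and Meunier \cite{IM25}; see also \cite{Mah26}. It is known that a unique welfare optimum is supported by prices with unique demands \cite{CEFF16,PLW20}. Lemma~\ref{lem:statics} restates the substitutes property and the law of aggregate demand \cite{KC82,HM05}, and our use of coordinatewise minima is suggested by the lattice of Walrasian prices \cite{GS99}. Section~\ref{sec:sub} uses a representation in the style of Kreps \cite{Kre79} and the greedy code of Gilbert \cite{Gil52}.

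\section{Model and definitions}
There is a set $N=[n]$ of agents, with $n\ge2$, and a set $O$ of $m\ge1$ items. Agent $i$ has a monotone valuation $v_i:2^O\to\R_+$ with $v_i(\emptyset)=0$. We write $S+o$ and $S-o$ for adding and removing an item, and $\Delta_i(S;o)=v_i(S+o)-v_i(S)$. For $p\in\R^O$, let $p(S)=\sum_{o\in S}p_o$. An \emph{allocation} $A$ consists of disjoint bundles $A_1,\dots,A_n$. The remaining items are \emph{withheld}.

\subsection{Fairness and Efficiency Criteria}
An allocation $A$ is \emph{EF$k$} if for all $i,j\in N$ there is $D\subseteq A_j$ with $|D|\le k$ and $v_i(A_i)\ge v_i(A_j\setminus D)$. It is \emph{Pareto dominated} by $A'$ if $v_i(A'_i)\ge v_i(A_i)$ for all $i$, strictly for some $i$. It is PO if no allocation dominates it.

An item $o\in A_j$ is \emph{redundant} if $v_j(A_j-o)=v_j(A_j)$, and $A$ is \emph{clean} if no item is redundant. An item $o$ is \emph{wasted} if it is withheld or redundant, and $\Delta_i(A_i;o)>0$ for some agent $i$. An allocation with no wasted item is \emph{non-wasteful}. Equivalently, moving a single item never yields a Pareto improvement.

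\subsection{Submodular Valuations}
A valuation $v_i$ is \emph{submodular} if $\Delta_i(S;o)\ge\Delta_i(T;o)$ whenever $S\subseteq T$ and $o\notin T$. In a \emph{coverage} valuation, each item covers a subset of a finite universe of positively weighted elements, and a bundle is worth the total weight that it covers. Coverage valuations are submodular.

A bundle is \emph{demanded} under a valuation $v$ at prices $p\in\R^O$ if it maximizes the \emph{utility} $v(S)-p(S)$. We use the exchange characterization of gross substitutes \cite{FY03}. Let $\bot$ be a null item of price zero, whose addition or removal has no effect. Then $v$ is \emph{gross substitutes} if and only if the following holds.
\begin{enumerate}[label=(G\arabic*)]
\item For all $S,T\subseteq O$ and $a\in S\setminus T$, there is $b\in(T\setminus S)\cup\{\bot\}$ with
\[v(S)+v(T)\le v(S-a+b)+v(T+a-b).\]
\end{enumerate}
This property is preserved by positive scaling, by adding an additive function, and by restricting the set of items. We need two known consequences.
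\begin{enumerate}[label=(G\arabic*),start=2]
\item If $|S|<|T|$, then $v(S)+v(T)\le v(S+a)+v(T-a)$ for some $a\in T\setminus S$ \cite{MS18}.
\item If a partition of the items maximizes the total value of buyers with monotone gross substitutes valuations, then there are nonnegative prices at which every buyer demands her part \cite{KC82,GS99}.
\end{enumerate}

Gross substitutes valuations are submodular \cite{GS99}. They include weighted matroid rank valuations (see \cite{MS26}) and \emph{assignment} valuations \cite{LLN06}. In the latter, an agent is a group whose members have nonnegative weights for the items, and a bundle is worth a maximum-weight matching between the bundle and the members. An item that such a matching leaves unused, or uses at weight zero, is redundant. Hence a non-wasteful allocation has zero waste in the sense of \cite{BCIZ21}.

\section{Gross substitutes valuations}
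In this section we prove the following.

\begin{theorem}\label{thm:gs}
For any $n\ge2$ agents with monotone gross substitutes valuations, there is a clean, non-wasteful allocation $B$ that is EF$(n-1)$. Moreover, for each $j$ there is a single set $D_j\subseteq B_j$ with $|D_j|\le n-1$ such that $v_i(B_i)\ge v_i(B_j\setminus D_j)$ for all $i\in N$.
\end{theorem}

A natural plan is to maximize a suitably weighted welfare. As observed for EF1 in \cite{MS26}, this cannot work.

\begin{example}
There are items $g_t,f_t$ for $t\in\mathbb Z_r$, and two groups of $r$ members. Member $t$ of either group has weight $2$ for $g_t$. In the first group she has weight $1$ for $f_t$, and in the second she has weight $1$ for $f_{t+1}$. All other weights are zero. For $w_1,w_2>0$, the maximum of $w_1v_1+w_2v_2$ is $r(w_1+w_2)+r\max\{w_1,w_2\}$, and attaining it requires matching every member at positive weight. The positive edges form one cycle, so one group receives every $g_t$. The other group's envy disappears only after at least $r/2$ items are removed.
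\end{example}

We therefore work with prices that leave a few items unsold. Section~\ref{sec:prices} constructs such prices, and Section~\ref{sec:incomes} equalizes the agents' incomes. Section~\ref{sec:waste} then removes all waste and shows that the resulting cascades, however long, have little effect on the price of any bundle.

\subsection{Prices That Nearly Clear the Market}\label{sec:prices}
Scale the valuations so that any two distinct values of the same $v_i$ differ by at least $1$. Fix $V\ge1$ with $v_i(O)\le V$ for all $i$, and let
\[
\alpha=\frac1{4V},\qquad W=[\alpha,2]^n,\qquad H=2V+1.
\]
The \emph{buyers} are the agents together with an auxiliary buyer $0$, and we write $N^+=N\cup\{0\}$. Fix $0<\varepsilon\le1/(8m)$. For $\xi\in(0,\varepsilon)^{N^+\times O}$ and $w\in W$, define
\[
u_0^w(S)=w_1\xi_0(S),\qquad u_i^w(S)=w_iv_i(S)+w_1\xi_i(S)\quad(i\in N).
\]
These valuations are gross substitutes, strictly increasing, and smaller than $H$. The \emph{welfare} of disjoint bundles $X=(X_i)_{i\in N^+}$ at $w$ is $\sum_{i\in N^+}u_i^w(X_i)$.

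\begin{lemma}\label{lem:generic}
We can choose $\xi$ so that for every $w\in W$ there is a set $R$ of at most $n-1$ items for which all partitions of $O\setminus R$ among the buyers have distinct welfare at $w$.
\end{lemma}
\begin{proof}
Let $\chi(X)\in\{0,1\}^{N^+\times O}$ be the incidence vector of $X$. Call $(X,X')$ a \emph{tie at $w$} if $X$ and $X'$ have equal welfare, that is, if
\begin{equation}\label{eq:tie}
\langle\xi,\chi(X)-\chi(X')\rangle=\sum_{i\in N}\frac{w_i}{w_1}\bigl(v_i(X'_i)-v_i(X_i)\bigr).
\end{equation}
Fix $n$ pairs whose differences $\chi(X)-\chi(X')$ are linearly independent. Their left-hand sides in \eqref{eq:tie} define a surjective linear map from $\xi$ to $\R^n$. As $w$ varies, their right-hand sides stay in an affine subspace of dimension at most $n-1$. So the vectors $\xi$ for which all $n$ pairs are ties at a common $w$ lie in a proper affine subspace. There are finitely many choices of pairs, and we take $\xi$ outside all the resulting subspaces.

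Now fix $w$. The differences of the ties at $w$ span a space $\Lambda$ of dimension $d\le n-1$. Choose $d$ coordinates on which no nonzero vector of $\Lambda$ vanishes entirely, and let $R$ consist of the items in these coordinates. The difference of two partitions of $O\setminus R$ vanishes on them. Hence two such partitions tie only if they are equal.
\end{proof}

We fix such a $\xi$.

\begin{lemma}\label{lem:local}
For every $w\in W$ there are prices in $[0,H]^O$ at which each buyer demands exactly one bundle under $u_i^w$, and these bundles are disjoint and contain at least $m-n+1$ items in total.
\end{lemma}
\begin{proof}
Take $R$ from Lemma~\ref{lem:generic}, and let $X$ be the unique welfare-maximizing partition of $O\setminus R$. For small $\eta>0$, the valuations
\[u_i^w(S)+\eta|S\setminus X_i|-\eta|S\cap X_i|\]
are monotone and gross substitutes, and $X$ still maximizes their sum. By (G3), there are nonnegative prices $p$ on $O\setminus R$ such that, for all $i\in N^+$ and $S\subseteq O\setminus R$,
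\[u_i^w(X_i)-p(X_i)\ge u_i^w(S)-p(S)+\eta|S\triangle X_i|.\]
Taking $S=\emptyset$ shows that these prices are below $H$. Price the items of $R$ at $H$, so that any bundle containing one has negative utility. Then $X_i$ is the only bundle demanded by buyer $i$.
\end{proof}

To combine these price vectors, we compare demands at different prices.

\begin{lemma}\label{lem:statics}
Under a gross substitutes valuation, let $T$ be the only bundle demanded at $p$, and let $S$ be demanded at $q$. Put $d=p-q$.
\begin{enumerate}[label=(\roman*)]
\item If $a\in S$, $d_a\le0$ and $d_a\le d_b$ for all $b\in O$, then $a\in T$.
\item If $d\ge0$, then $|S|\ge|T|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the utility of $S$ at $q$ plus the utility of $T$ at $p$. This sum strictly decreases when $T$ is replaced by any other bundle, whatever replaces $S$.

In (i), suppose that $a\notin T$, and take $b$ from (G1). Passing to $S-a+b$ and $T+a-b$ changes the sum by at least $d_b-d_a\ge0$, where $d_\bot=0$. In (ii), suppose that $|S|<|T|$, and take $a$ from (G2). Passing to $S+a$ and $T-a$ changes the sum by at least $d_a\ge0$. Both cases are contradictions.
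\end{proof}

\begin{lemma}\label{lem:glue}
There is a continuous map $q:W\to[0,H]^O$ with the following property. For every $w\in W$, if each buyer picks any bundle demanded under $u_i^w$ at $q(w)$, then the picked bundles are disjoint and contain at least $m-n+1$ items in total.
\end{lemma}
\begin{proof}
Unique demand is expressed by finitely many strict inequalities. So the prices given by Lemma~\ref{lem:local} at a point of $W$ retain the properties in that lemma throughout an open ball around the point. By compactness, there are finitely many such balls $G_1,\dots,G_r$, with prices $p^1,\dots,p^r$, whose concentric closed balls of half the radius cover $W$. Let $\varphi_\ell:W\to[0,H+1]$ be continuous, equal to $0$ on the $\ell$th smaller ball, and equal to $H+1$ outside $G_\ell$. Define
\[q_o(w)=\min_{\ell\in[r]}\bigl(p^\ell_o+\varphi_\ell(w)\bigr).\]
This map is continuous and nonnegative.

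Fix $w$. Some $\ell$ has $\varphi_\ell(w)=0$. For this $\ell$ we have $w\in G_\ell$ and $q(w)\le p^\ell$, so all prices are at most $H$. By Lemma~\ref{lem:statics}(ii), the sizes of the picked bundles sum to at least $m-n+1$.

For disjointness, fix an item $a$, and now let $\ell$ attain the minimum defining $q_a(w)$. Then $\varphi_\ell(w)\le H$, so $w\in G_\ell$. The vector $d=p^\ell-q(w)$ satisfies $d_a=-\varphi_\ell(w)\le0$ and $d_b\ge-\varphi_\ell(w)$ for all $b$. By Lemma~\ref{lem:statics}(i), a buyer who picks $a$ also demands it at $p^\ell$. There is at most one such buyer.
\end{proof}

\subsection{Equalizing Incomes}\label{sec:incomes}
We now choose the weights. Each agent obtains two demanded bundles. The first is affordable on a unit budget, and the second is as good as anything affordable.

\begin{lemma}\label{lem:market}
There are weights $w\in W$, prices $p\ge0$, and bundles $A_i,A'_i$ for $i\in N$ such that:
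\begin{enumerate}[label=(M\arabic*)]
\item $A_i$ and $A'_i$ are demanded under $w_iv_i$ at $p$;
\item the sets $U_i=A_i\cup A'_i$ are pairwise disjoint;
\item at most $n-1$ items of positive price lie outside $\bigcup_{i\in N}A_i$;
\item $p(A_i)\le1$, and $v_i(A'_i)\ge v_i(S)$ for every $S$ with $p(S)\le1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $I_i(w)$ be the closed interval between the smallest and largest price of a bundle demanded under $u_i^w$ at $q(w)$. Since $q$ is continuous and there are finitely many bundles, $I_i$ has a closed graph. Let $\pi$ be the nearest-point projection of $\R$ onto $[\alpha,2]$. The correspondence
\[w\longmapsto\prod_{i\in N}\{\pi(w_i+1-c):c\in I_i(w)\}\]
has a closed graph and nonempty convex values in $W$. Kakutani's theorem gives $w$ and $c_i\in I_i(w)$ with $w_i=\pi(w_i+1-c_i)$ for all $i\in N$.

A demanded bundle costs at most its value. So $w_i=\alpha$ would give $c_i\le\alpha V+2m\varepsilon\le1/2$, and then $\pi(w_i+1-c_i)>\alpha$. Thus $w_i>\alpha$. It follows that $c_i\le1$, with equality unless $w_i=2$.

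Put $p=q(w)$. Let $A_i$ be a cheapest and $A'_i$ a most expensive demanded bundle of agent $i$. Then
\begin{equation}\label{eq:budget}
p(A_i)\le1,\qquad\text{and}\qquad p(A'_i)\ge1\ \text{ or }\ w_i=2.
\end{equation}
Let $Z$ be a bundle demanded by buyer $0$. Each of its items costs at most $2\varepsilon$. By Lemma~\ref{lem:glue}, the sets $U_i$ are disjoint, and at most $n-1$ items lie outside $Z\cup\bigcup_iA_i$.

Carry out the whole construction for a sequence $\varepsilon\to0$. Pass to a subsequence on which $Z$ and all $A_i,A'_i$ are constant and $(w,p)$ converges. In the limit, (M1), (M2) and \eqref{eq:budget} hold. The items of $Z$ have price zero, which gives (M3). Finally, if $p(S)\le1$, then (M1) yields
\[w_i\bigl(v_i(S)-v_i(A'_i)\bigr)\le1-p(A'_i).\]
By \eqref{eq:budget}, $v_i(S)-v_i(A'_i)\le1/2$. Distinct values differ by at least $1$, so (M4) follows.
\end{proof}

\subsection{Finding a Non-wasteful Allocation}\label{sec:waste}
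Given prices $p\ge0$, let $O_t=\{o:p_o\ge t\}$. Write $S\preceq T$ if $|S\cap O_t|\le|T\cap O_t|$ for every $t>0$. Since $p(S)=\int_0^\infty|S\cap O_t|\,dt$, this implies $p(S)\le p(T)$.

The next lemma controls the cascades. It says that a bundle can make a demanded bundle superfluous only by having at least as many items above every price level.

\begin{lemma}[Dominance property]\label{lem:dom}
Let $v$ be monotone and gross substitutes, and let $A$ be demanded at prices $p\ge0$. If $v(B\cup A)=v(B)$, then $A\preceq B$.
\end{lemma}
\begin{proof}
For $\lambda\in[0,1]$, let $\mathcal D_\lambda$ be the set of maximizers of $v(S)-\lambda p(S)$ over $S\subseteq A\cup B$. Then $A\in\mathcal D_1$ and $B\in\mathcal D_0$. When (G1) is applied to two members of $\mathcal D_\lambda$, both resulting sets are again in $\mathcal D_\lambda$.

Let $S,T\in\mathcal D_\lambda$. We first claim that $S\preceq T$ if $T$ maximizes $p$ over $\mathcal D_\lambda$. Given $a\in S\setminus T$, take $b$ from (G1). As $T+a-b\in\mathcal D_\lambda$, we have $p_a\le p_b$. So $S\preceq S-a+b$, and the latter is a member of $\mathcal D_\lambda$ with fewer items outside $T$. Repeating this step leads to a subset of $T$, which proves the claim.

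Similarly, $T\preceq S$ if $T$ minimizes $p$ over $\mathcal D_\lambda$. Given $a\in T\setminus S$, (G1) provides $b\in(S\setminus T)\cup\{\bot\}$ with $T-a+b$ and $S+a-b$ in $\mathcal D_\lambda$. Again $p_a\le p_b$, so $S+a-b\preceq S$. Repeating this step leads to a superset of $T$.

The optimal value is the maximum of finitely many affine functions of $\lambda$. Hence there are $1=\lambda_0>\dots>\lambda_r=0$ and sets $T_1,\dots,T_r$ such that $T_\ell$ is optimal throughout $[\lambda_\ell,\lambda_{\ell-1}]$. Comparing slopes, $T_\ell$ maximizes $p$ over $\mathcal D_{\lambda_{\ell-1}}$ and minimizes $p$ over $\mathcal D_{\lambda_\ell}$. The two claims give $A\preceq T_1\preceq\dots\preceq T_r\preceq B$.
\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Take $w$, $p$ and the bundles from Lemma~\ref{lem:market}. Start from $B_i=U_i$, which is an allocation by (M2). Apply the following steps in any order for as long as possible.
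\begin{enumerate}[label=(\arabic*)]
\item Withhold a redundant item.
\item Give a withheld item $o$ to an agent $i$ with $\Delta_i(B_i;o)>0$.
\end{enumerate}

\emph{Termination.} Step (2) increases $\sum_iv_i(B_i)$. Step (1) preserves this sum and reduces the number of allocated items. So the process stops, and the final allocation $B$ is clean and non-wasteful.

\emph{Invariant.} Throughout the process, $v_i(B_i\cup U_i)=v_i(B_i)$ for every $i$. Step (1) preserves this because
\[v_i((B_i-o)\cup U_i)\le v_i(B_i\cup U_i)=v_i(B_i)=v_i(B_i-o).\]
Step (2) preserves it because $\Delta_i(B_i\cup U_i;o)\le\Delta_i(B_i;o)$. At the end we therefore have $v_i(B_i)\ge v_i(A'_i)$ and $v_i(B_i\cup A_i)=v_i(B_i)$. By (M1) and Lemma~\ref{lem:dom}, $A_i\preceq B_i$ for every $i$.

\emph{Envy.} Fix $j\in N$ and $t>0$. Disjointness, dominance and (M3) give
\[
|B_j\cap O_t|\le|O_t|-\sum_{i\ne j}|B_i\cap O_t|\le|O_t|-\sum_{i\ne j}|A_i\cap O_t|\le|A_j\cap O_t|+n-1.
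\]
Let $D_j$ consist of the $n-1$ most expensive items of $B_j$, or all of $B_j$ if it has fewer. Then, for every $t>0$,
\[|(B_j\setminus D_j)\cap O_t|=\max\{0,\ |B_j\cap O_t|-(n-1)\}\le|A_j\cap O_t|.\]
Hence $p(B_j\setminus D_j)\le p(A_j)\le1$. By (M4), every agent $i$ has $v_i(B_i)\ge v_i(A'_i)\ge v_i(B_j\setminus D_j)$.
\end{proof}

Deleting an item lowers the value of a matching by at most the largest weight. For groups we thus obtain the following.

\begin{corollary}
For $n\ge2$ groups with assignment valuations and weights in $[0,\bar u]$, there is a non-wasteful allocation $B$ with $v_i(B_j)-v_i(B_i)\le(n-1)\bar u$ for all $i,j$, whatever the numbers of items and members.
\end{corollary}

The theorem also applies to the heterogeneous constraints of Dror, Feldman and Segal-Halevi \cite{DFS23}.

\begin{corollary}
Suppose that each of $n\ge2$ agents has strictly positive additive values and her own matroid of feasible bundles. There is a feasible allocation in which no withheld item can be feasibly added to any bundle, and which has the following property. After at most $n-1$ suitable items are deleted from each bundle, no agent prefers a subset of what remains of it that is feasible for her to her own original bundle.
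\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:gs} to the weighted matroid rank valuations. A clean bundle is feasible, since any item outside its best feasible subset is redundant. A withheld item that could be feasibly added would be wasted.
\end{proof}

\section{General submodular valuations}\label{sec:sub}
We now show that submodularity alone permits no bound that is sublinear in $m$.

\begin{theorem}\label{thm:sub}
For every $k\ge1$, there is an instance with two agents, coverage valuations and $m=270k+265$ items in which no non-wasteful allocation is EF$k$.
\end{theorem}

Every allocation is EF$m$, so the linear order is optimal. The theorem extends to any $n>2$ by adding agents who value everything at zero, since items given to them can be treated as withheld.

\subsection{Prescribing the Useless Items}
A \emph{closure operator} on $O$ is a map $\cl:2^O\to2^O$ that preserves inclusion and satisfies $X\subseteq\cl(X)=\cl(\cl(X))$. Its fixed points are the \emph{closed} sets. The next lemma, a variant of the representation of Kreps \cite{Kre79}, lets us specify which items are useless and how bundles are ranked.

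\begin{lemma}\label{lem:kreps}
Let $\cl$ be a closure operator, and let $h$ be a monotone real function on its closed sets. There is a coverage valuation $v$ such that $v(X+o)=v(X)$ if and only if $o\in\cl(X)$, and such that $h(\cl(X))<h(\cl(X'))$ implies $v(X)<v(X')$.
\end{lemma}
\begin{proof}
List the closed sets as $Z_1,Z_2,\dots$ in nondecreasing order of $h$, breaking ties by nondecreasing size. Every closed set precedes its closed proper supersets. Create an element $t$ of weight $2^{-t}$ that is covered exactly by the items outside $Z_t$. A bundle $X$ leaves $t$ uncovered if and only if $\cl(X)\subseteq Z_t$. So if $\cl(X)=Z_t$, the uncovered weight depends only on $t$ and lies in $[2^{-t},2^{1-t})$. Thus $v(X)$ is a strictly increasing function of the index of $\cl(X)$, and both claims follow.
\end{proof}

\subsection{The Instance}
The idea is as follows. The agents split a small set $M$, and the split selects a codeword inside a large set $Y$. They must then split the codeword as well. For the agent who gets fewer of these items, the rest of $Y$ becomes useless, so it has to go to her rival. She then envies the rival by a wide margin. An agent's valuation cannot depend directly on what the rival holds. We convey this information through \emph{counter} and \emph{flag} items, which the rival is forced to release.

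\paragraph{Items.} Let $|M|=2k+1$, $s=8k+8$ and $Y=[s]\times[32]$. For $i\in\{1,2\}$, there is a set $C_i$ of $5k+2$ counters and a set $F_i$ of $k+2$ flags. These six sets are disjoint and contain $270k+265$ items in total.

Identify each word in $[32]^s$ with its graph, a subset of $Y$ of size $s$. The number of words that agree with a given word in at least $s/4=2k+2$ positions is at most $2^s\,32^{3s/4}=2^{-s/4}32^s$. So we can greedily choose a word $Y_S$ for each of the $2^{2k+1}$ sets $S\subseteq M$ such that
\begin{equation}\label{eq:code}
|Y_S\cap Y_T|\le2k+1\qquad\text{whenever }S\ne T.
\end{equation}
For $S\subseteq M$, write $S^1=S$, $S^2=M\setminus S$ and $P_S=M\cup Y_S$. The size of $P_S$ is $10k+9$, so a \emph{majority} of $P_S$ means at least $5k+5$ of its items.

\paragraph{Useless items.} Throughout, $\{i,j\}=\{1,2\}$. We say that a set $X$ \emph{$i$-detects} $S\subseteq M$ if
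\[S^i\subseteq X\qquad\text{and}\qquad|C_j\setminus X|\le|S^i|.\]
Define $\cl_i(X)$ by applying the following rules to $X$ until nothing changes.
\begin{enumerate}[label=(R\arabic*)]
\item If $|X\cap(M\cup C_i)|\ge|M|$, add $C_i$.
\item If $X$ meets $F_i$, or if $X$ $i$-detects some $S$ and contains a majority of $P_S$, add $F_i$.
\item If $F_j\subseteq X$ and $X$ $i$-detects $S$, add $Y\setminus Y_S$.
\end{enumerate}
Every premise is preserved under taking supersets, so $\cl_i$ is a closure operator. The rules never add an item of $M\cup C_j\cup F_j$. In particular, they do not change which sets are $i$-detected.

\paragraph{Valuations.} Call $X$ \emph{$i$-poor} if there is $S\subseteq M$ such that $X\cap S^j=\emptyset$ and $X\cup S^i$ does not contain a majority of $P_S$. We call $S$ a \emph{witness}. Subsets of $i$-poor sets are $i$-poor, so the function
\[
h_i(X)=\begin{cases}
0&\text{if }C_i\cup F_i\not\subseteq X,\\
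1&\text{if }C_i\cup F_i\subseteq X\text{ and $X$ is $i$-poor},\\
2&\text{otherwise}
\end{cases}
\]
is monotone. Let $v_i$ be the coverage valuation that Lemma~\ref{lem:kreps} gives for $\cl_i$ and $h_i$.

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Suppose that $A$ is non-wasteful and EF$k$, and put $K_i=\cl_i(A_i)$. An item outside $K_j$ has positive marginal value for $j$, so it is neither withheld nor redundant. That is,
\begin{equation}\label{eq:nw}
o\notin K_j\quad\Longrightarrow\quad o\in A_i\ \text{ and }\ o\notin\cl_i(A_i-o).
\end{equation}
Since $K_2\cap M=A_2\cap M$, all of $M$ is allocated. Let $S=A_1\cap M$, so that $A_i\cap M=S^i$.

\emph{Step 1: $C_i\cup F_i\subseteq K_i$ for both agents.}
The rules of $j$ never add items of $C_i\cup F_i$. By \eqref{eq:nw}, any such item outside $A_j$ belongs to $A_i$ and is not redundant there. Rules (R1) and (R2) then imply
\begin{equation}\label{eq:few}
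|C_i\setminus A_j|=|A_i\cap C_i|\le|M|-|S^i|=|S^j|,\qquad|F_i\setminus A_j|\le1.
\end{equation}
So $A_j$ contains at least $|M|+k$ items of $C_i$ and at least $k+1$ items of $F_i$. Consequently,
\begin{equation}\label{eq:view}
C_i\cup F_i\subseteq\cl_i(A_j\setminus D)\qquad\text{whenever }|D|\le k.
\end{equation}
If $h_i(K_i)=0$, then $i$ would strictly prefer every such $A_j\setminus D$ to $A_i$, contrary to EF$k$.

\emph{Step 2: both agents detect $S$ and nothing else.}
We have $C_i\subseteq K_i$, whereas $C_i\not\subseteq A_i$ by \eqref{eq:few}. Only (R1) adds items of $M\cup C_i$, so its premise already holds for $A_i$. With \eqref{eq:few}, this gives $|C_i\setminus A_j|=|S^j|$. Hence $A_j$ $j$-detects a set $T$ exactly when $T^j\subseteq S^j$ and $|S^j|\le|T^j|$, that is, when $T=S$.

This holds for both agents, so no rule adds an item of $P_S$ to either bundle. Thus $K_i\cap P_S=A_i\cap P_S$ for $i=1,2$, and by \eqref{eq:nw} all of $P_S$ is allocated. Its size is odd. From now on, let $j$ be the agent who holds a majority of $P_S$, and let $i$ be the other agent.

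\emph{Step 3: $Y\setminus Y_S\subseteq A_j$.}
The set $A_j\setminus F_j$ $j$-detects $S$ and contains a majority of $P_S$. By (R2), $o\in\cl_j(A_j-o)$ for every $o\in F_j$. Applying \eqref{eq:nw} with the roles exchanged gives $F_j\subseteq K_i$, and hence $F_j\subseteq A_i$. By (R3), every $o\in Y\setminus Y_S$ lies in $\cl_i(A_i-o)$. So \eqref{eq:nw} gives $Y\setminus Y_S\subseteq K_j$.

Next, $F_i\subseteq K_i$, although $K_i$ $i$-detects only $S$ and has no majority of $P_S$. So $A_i$ must meet $F_i$. Therefore (R3) never applies for agent $j$, and $K_j\cap Y=A_j\cap Y$. This proves the claim.

\emph{Step 4: agent $i$ envies $j$ after any $k$ deletions.}
The set $K_i$ is $i$-poor with witness $S$, so $h_i(K_i)=1$. Let $X=A_j\setminus D$ with $|D|\le k$. Suppose that $X$ is $i$-poor with witness $T$.

If $T\ne S$, then Step 3 and \eqref{eq:code} give
\[|X\cap P_T|\ge|Y_T\setminus Y_S|-k\ge(8k+8)-(2k+1)-k=5k+7,\]
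which is a majority of $P_T$. If $T=S$, then $X\cap S^j=\emptyset$ forces $S^j\subseteq D$, so $|S^i|\ge k+1$. Then
\[|(X\cup S^i)\cap P_S|\ge|A_j\cap P_S|-k+|S^i|>|A_j\cap P_S|,\]
which is a majority of $P_S$. Both cases contradict the choice of $T$.

So $X$ is not $i$-poor, and neither is $\cl_i(X)$. By \eqref{eq:view}, $h_i(\cl_i(X))=2$, and Lemma~\ref{lem:kreps} yields $v_i(A_i)<v_i(A_j\setminus D)$. As $D$ was arbitrary, $A$ is not EF$k$, a contradiction.
\end{proof}

\section{Discussion}
We have studied how much envy is needed to avoid waste. For monotone gross substitutes, $n-1$ items suffice. For monotone submodular valuations, a constant fraction of all items may be needed with only two agents. Several questions remain.

\paragraph{Dependence on the number of agents.} Does a non-wasteful EF1 allocation exist for three or more agents with assignment valuations? In our proof, the loss arises because the cascades from all $n-1$ unsold items may end in the same bundle. We know of no gross substitutes instance that requires $k>1$.

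\paragraph{Computation.} Once the prices and bundles of Lemma~\ref{lem:market} are known, waste can be removed in any order. It would be useful to find such a starting point in polynomial time, at least for a fixed number of groups. Our results also leave open whether the heuristic of \cite{BCIZ21} always terminates for assignment valuations.

\paragraph{Allowing a little waste.} The proof of Theorem~\ref{thm:sub} relies on the complete absence of waste. Does every submodular instance admit an EF1 allocation in which the number of wasted items is bounded by a function of $n$?

\end{document}
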